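\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,cite}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\vd}{\vct{d}}
\newcommand{\vf}{\vct{f}}
\newcommand{\vw}{\vct{w}}
\newcommand{\vx}{\vct{x}}
\newcommand{\vy}{\vct{y}}
\newcommand{\vz}{\vct{z}}
\newcommand{\est}{\hat{\vct{\alpha}}}
\newcommand{\mA}{\vct{A}}
\newcommand{\mB}{\vct{B}}
\newcommand{\mD}{\vct{D}}
\newcommand{\mE}{\vct{E}}
\newcommand{\mH}{\vct{H}}
\newcommand{\mQ}{\vct{Q}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\mzero}{\mathbf{0}}
\newcommand{\done}{\hfill{\vrule height6pt width6pt depth0pt}\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Romberg's Convergence Theorem\\ for Streaming Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

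\maketitle

\begin{abstract}
We give a short, self-contained proof of Romberg's convergence theorem for streaming least-squares reconstruction. The theorem assumes that the measurements are bounded, that the normal equations are uniformly bounded and block diagonally dominant, and that their last pivot is uniformly positive definite. Its conclusion is that the estimate of each signal packet converges, with an explicit geometric error bound. We replace the analysis of the recursive solver with one inequality, obtained by applying a triangular window to the solution, and a one-line induction. The rate is unchanged. The proof also covers equality in the dominance condition, which the original statement allows but the original argument does not reach.
\end{abstract}

\section{Introduction}

We give a new proof of the main theorem of \cite{romberg22}, which concerns the online reconstruction of a signal from non-uniform samples. The signal is a sum of overlapping packets, each described by $N$ coefficients. The samples arrive in batches, and each batch involves two neighboring packets. After batch $K$, least-squares produces an estimate $\est_{k|K}$ of every packet $k\leq K$. Theorem~6.1 of \cite{romberg22} says that these estimates converge as $K\to\infty$, and bounds the error geometrically in the lag $K-k$. It assumes bounded data, bounded and diagonally dominant blocks in the normal equations, and a lower bound on the last pivot.

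The proof in \cite{romberg22} follows the algorithm that computes the estimates. It first controls the pivots of a block LU factorization through the limit of a nonlinear recursion. It then bounds the backward gains, the vectors in the forward sweep, the first estimate $\est_{k|k}$, and the second estimate $\est_{k|k+1}$, and sums all of the later corrections. Two geometric series are needed, and both diverge when the dominance condition holds with equality.

Our proof needs none of these estimates. We multiply a solution of the normal equations by a triangular window and compute the energy of the result. Centering the window on the largest block bounds all of the $\est_{k|K}$ at once. Applying a wide window to the difference of two solutions shows that the estimates converge. Diagonal dominance is used only at the end, in a triangle inequality that identifies the rate. As no series is summed, the boundary case needs no separate treatment.

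Section~\ref{sec:setup} sets up the least-squares problem. Section~\ref{sec:window} proves the window inequality, and Section~\ref{sec:convergence} derives the theorem from it. Section~\ref{sec:examples}, which is not needed for the proof, discusses variations on the hypotheses.

\subsection*{Related work}

The only earlier proofs that we know of are the one in \cite{romberg22} and its predecessor by Hamam and Romberg \cite[Thm.~2.1]{hamam21}, which is also based on the forward and backward sweeps and assumes strict dominance. The paper \cite{hamam21} treats strongly convex losses as well, with different hypotheses and a different rate.

Exponential decay in problems of this kind is a classical phenomenon. It appears in the stability theory of the Kalman filter \cite{anderson81}, in the theorem of Demko, Moss, and Smith on inverses of band matrices \cite{demko84}, and in sensitivity analysis for structured optimization \cite{shin21}. The rate in \cite{demko84} depends on the condition number of the whole matrix, last block included, and so it does not directly give the rate required here.

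The tools that we use are also known. Aldroubi, Baskakov, and Krishtal \cite{aldroubi08} use triangular windows to transfer stability of a matrix between $\ell^p$ spaces, in an approach related to Sj\"ostrand's \cite{sjostrand95}; this is the closest precedent for our uniform bound. Identity \eqref{eq:ims} below is a discrete form of the IMS localization formula \cite[Chap.~3]{cycon87}. The induction that gives the rate is the usual comparison of consecutive entries in a diagonally dominant tridiagonal system \cite{nabben99,echeverria18}. Our contribution is to observe that the hypothesis on the \emph{last} pivot controls \emph{every} block, as in \eqref{eq:coercive}, and that a single window then does the work of the recursive analysis. No result from these references is used in the proof.

\section{Streaming reconstruction}
\label{sec:setup}

We follow the notation of \cite{romberg22}. Norms are Euclidean for vectors and spectral for matrices. Batch $j$ consists of measurements $\vy_j$, matrices $\mA_j,\mB_j$ with $N$ columns, and a regularization weight $\lambda_j\geq 0$. The estimates $\est_{0|K},\ldots,\est_{K|K}$ minimize
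\[
	\sum_{j=0}^K\left(\|\mB_j\vz_{j-1}+\mA_j\vz_j-\vy_j\|^2+\lambda_j\|\vz_j\|^2\right)
\]
over $\vz=(\vz_0,\ldots,\vz_K)$ with $\vz_j\in\R^N$. Here and below, terms containing the index $-1$ are zero. The matrix $\mH_K$ of the normal equations is given by
\begin{equation}
	\label{eq:energy}
	\vz^\T\mH_K\vz=\sum_{j=0}^K\left(\|\mB_j\vz_{j-1}+\mA_j\vz_j\|^2+\lambda_j\|\vz_j\|^2\right).
\end{equation}
It is symmetric and block tridiagonal, with diagonal $\mD_0,\ldots,\mD_{K-1},\mD_K'$ and subdiagonal $\mE_0,\ldots,\mE_{K-1}$, where
\[
	\mD_j'=\mA_j^\T\mA_j+\lambda_j\mId,\qquad
	\mD_j=\mD_j'+\mB_{j+1}^\T\mB_{j+1},\qquad
	\mE_j=\mA_{j+1}^\T\mB_{j+1}.
\]
The last row of the normal equations has right-hand side $\mA_K^\T\vy_K$. The other rows are
\begin{equation}
	\label{eq:rows}
	\mE_{j-1}\est_{j-1|K}+\mD_j\est_{j|K}+\mE_j^\T\est_{j+1|K}
	=\mA_j^\T\vy_j+\mB_{j+1}^\T\vy_{j+1},
	\qquad 0\leq j<K,
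\end{equation}
and neither their coefficients nor their right-hand sides depend on $K$.

One hypothesis of the theorem is expressed through the pivots
\[
	\mQ_k=\mD_k-\mE_{k-1}\mQ_{k-1}^{-1}\mE_{k-1}^\T,\qquad
	\mQ_k'=\mD_k'-\mE_{k-1}\mQ_{k-1}^{-1}\mE_{k-1}^\T .
\]
It requires the $\mQ_k'$ to be positive definite, in which case the $\mQ_k\succeq\mQ_k'$ are too. The only fact we need about them is that
\begin{equation}
	\label{eq:coercive}
	\vz^\T\mH_K\vz~\geq~\vz_k^\T\mQ_k'\vz_k
	\qquad\text{for every } 0\leq k\leq K.
\end{equation}
To see this, discard the terms with $j>k$ in \eqref{eq:energy}. What remains is the quadratic form of $\mH_k$, which after completing squares is
\[
	\sum_{j<k}\|\mQ_j^{1/2}\vz_j+\mQ_j^{-1/2}\mE_j^\T\vz_{j+1}\|^2+\vz_k^\T\mQ_k'\vz_k.
\]
In particular, $\mH_K$ is positive definite and the estimates are unique.

\section{Stability through windowing}
\label{sec:window}

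Inequality \eqref{eq:coercive} bounds one block by the total energy, which can grow with $K$. In this section, we make the bound local by applying a window first. All indices range over $0,\ldots,K$.

\begin{proposition}
	\label{prop:window}
	Suppose that $\|\mE_j\|\leq\theta$ and $\mQ_j'\succeq\lambda\mId$ for all $j$, where $\lambda>0$, and let $\mH_K\vx=\vf$. Then for every index $k$ and every integer $L\geq1$,
	\begin{equation}
		\label{eq:window}
		\lambda\|\vx_k\|^2~\leq~LFX+\frac{2\theta}{L}X^2,
		\qquad\text{where}\quad
		F=\max_{|j-k|<L}\|\vf_j\|,\quad X=\max_{|j-k|\leq L}\|\vx_j\|.
	\end{equation}
\end{proposition}

For the proof, let $g_j=\max(0,1-|j-k|/L)$ and $\vz_j=g_j\vx_j$. Since $\vz_k=\vx_k$, \eqref{eq:coercive} gives $\lambda\|\vx_k\|^2\leq\vz^\T\mH_K\vz$. We also have
\begin{equation}
	\label{eq:ims}
	\vz^\T\mH_K\vz
	=\sum_{j=0}^K g_j^2\,\vx_j^\T\vf_j-\sum_{j=0}^{K-1}(g_{j+1}-g_j)^2\,\vx_{j+1}^\T\mE_j\vx_j.
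\end{equation}
Indeed, after substituting $\vf=\mH_K\vx$, the diagonal blocks contribute equally to the two sides, while $\vx_{j+1}^\T\mE_j\vx_j$ has coefficient $2g_jg_{j+1}$ on the left and $g_j^2+g_{j+1}^2-(g_{j+1}-g_j)^2$ on the right. The first sum is at most $LFX$, because $\sum g_j^2\leq\sum g_j\leq L$. The second has at most $2L$ non-zero terms, each of magnitude at most $\theta X^2/L^2$.
\done

\section{Convergence of the estimates}
\label{sec:convergence}

We can now prove Theorem~6.1 of \cite{romberg22}.

\begin{theorem}
	\label{thm:convergence}
	Let $\kappa,\lambda>0$, $0\leq\delta<1$, and $0\leq\theta\leq(1-\delta)/2$. Assume that for all $k\geq0$,
	\[
		\|\mD_k-\kappa\mId\|\leq\kappa\delta,\qquad
		\|\mE_k\|\leq\kappa\theta,\qquad
		\mQ_k'\succeq\kappa\lambda\mId,
	\]
	and that $M_y=\kappa^{-1/2}\sup_{k\geq0}\left(\|\vy_k\|^2+\|\vy_{k+1}\|^2\right)^{1/2}$ is finite. Then the limits $\est_k^*=\lim_{K\to\infty}\est_{k|K}$ exist, and
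	\begin{equation}
		\label{eq:main}
		\|\est_{k|K}-\est_k^*\|~\leq~C\,M_y\left(\frac{\theta}{1-\epsilon}\right)^{K-k}
		\qquad\text{for all } K\geq k\geq0,
	\end{equation}
	where $0^0=1$ and
	\[
		\epsilon=\frac{1+\delta}{2}-\sqrt{\frac{(1-\delta)^2}{4}-\theta^2},
		\qquad
		C=\frac{4}{\lambda}\left(1+\frac{4\theta}{\lambda}\right)\sqrt{1+\delta}.
	\]
\end{theorem}

This is the same $\epsilon$ as in \cite{romberg22}. All we use about it is that $\epsilon<1$ and $(\epsilon-\delta)(1-\epsilon)=\theta^2$. The constant $C$ remains finite at $\theta=(1-\delta)/2$, where the constant in \cite{romberg22}, which contains the factor $(1-\epsilon-\theta)^{-2}$, does not.

The pivot hypothesis is written above in the form that the proof in \cite{romberg22} uses. The statement there prints it as $\|(\mQ_k')^{-1}\|\leq\kappa\lambda$. That form is covered by replacing $\lambda$ with $1/(\kappa^2\lambda)$ in Theorem~\ref{thm:convergence}. The constant then involves $\kappa$, and an example in Section~\ref{sec:examples} shows that it has to.

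\subsubsection*{Proof of Theorem~\ref{thm:convergence}}

Dividing $\mA_j,\mB_j,\vy_j$ by $\sqrt\kappa$ and $\lambda_j$ by $\kappa$, we may assume that $\kappa=1$. Since $\mA_j^\T\mA_j+\mB_{j+1}^\T\mB_{j+1}\preceq\mD_j\preceq(1+\delta)\mId$, every block on the right-hand side of the normal equations has norm at most $W=\sqrt{1+\delta}\,M_y$.

\medskip\noindent
\textbf{Boundedness.} Apply \eqref{eq:window} to $\vx_j=\est_{j|K}$, with $k$ the index of a block of largest norm and $L=L_0:=1+\lfloor4\theta/\lambda\rfloor$. Then $X=\|\vx_k\|$ and $\lambda X^2\leq L_0WX+\lambda X^2/2$. Hence
\begin{equation}
	\label{eq:bounded}
	\|\est_{j|K}\|~\leq~2L_0W/\lambda~\leq~CM_y/2
	\qquad\text{for all } j\leq K.
\end{equation}

\noindent
\textbf{Convergence.} For $K'\geq K$, let $\vd_j=\est_{j|K}-\est_{j|K'}$ for $0\leq j\leq K$. By \eqref{eq:bounded} we have $\|\vd_j\|\leq CM_y$, and by \eqref{eq:rows},
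\begin{equation}
	\label{eq:homogeneous}
	(\mH_K\vd)_j=\mE_{j-1}\vd_{j-1}+\mD_j\vd_j+\mE_j^\T\vd_{j+1}=\mzero,
	\qquad 0\leq j<K.
\end{equation}
For $k<K$, apply \eqref{eq:window} to $\vd$ with $L=K-k$. Now $F=0$, so $\lambda\|\vd_k\|^2\leq2\theta(CM_y)^2/(K-k)$. Thus $\{\est_{k|K}\}_K$ is a Cauchy sequence and has a limit $\est_k^*$.

\medskip\noindent
\textbf{Rate.} Let $\rho=\theta/(1-\epsilon)$, so that $1-\delta-\theta\rho=1-\epsilon$. If $j<K$ and $\|\vd_{j-1}\|\leq\rho\|\vd_j\|$, as is trivially true for $j=0$, then \eqref{eq:homogeneous} gives
\[
	\theta\|\vd_{j+1}\|~\geq~(1-\delta)\|\vd_j\|-\theta\|\vd_{j-1}\|~\geq~(1-\epsilon)\|\vd_j\|,
\]
that is, $\|\vd_j\|\leq\rho\|\vd_{j+1}\|$. By induction, $\|\vd_k\|\leq\rho^{K-k}\|\vd_K\|\leq CM_y\rho^{K-k}$. Letting $K'\to\infty$ gives \eqref{eq:main}.
\done

\section{Variations and examples}
\label{sec:examples}

We close with four comments on the hypotheses of Theorem~\ref{thm:convergence}.

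\medskip\noindent
\textbf{Dropping diagonal dominance.} At $\theta=(1-\delta)/2$ the ratio in \eqref{eq:main} equals $1$, but the convergence is still exponential. More generally, let $\delta,\theta\geq0$ be arbitrary, weaken the hypothesis on $\mD_k$ to $\|\mD_k\|\leq\kappa(1+\delta)$, and keep those on $\mE_k$, $\mQ_k'$, and $M_y$. The first two steps of the proof are unaffected. For $k\leq K-L_0$, \eqref{eq:window} gives $\|\vd_k\|^2\leq\frac12\max_{|j-k|\leq L_0}\|\vd_j\|^2$. By induction on $m$, we have $\|\vd_k\|^2\leq2^{-m}(CM_y)^2$ for $k\leq K-mL_0$, and so
\[
	\|\est_{k|K}-\est_k^*\|~\leq~C\,M_y\,2^{-\frac12\lfloor(K-k)/L_0\rfloor}.
\]
This is in line with the classical stability theory of the Kalman filter \cite{anderson81}.

\medskip\noindent
\textbf{Other values of $\epsilon$.} In \cite{romberg22}, $\epsilon$ is introduced through the bound $\|\mQ_k-\kappa\mId\|\leq\kappa\epsilon$. We did not need this bound, although it follows by induction from $\epsilon=\delta+\theta^2/(1-\epsilon)$. If it holds for all $k$ with some other $\epsilon<1$, then \eqref{eq:main} holds with that value and the same $C$. Indeed, successive substitution in \eqref{eq:homogeneous} gives $\mQ_j\vd_j=-\mE_j^\T\vd_{j+1}$, which replaces the induction in the last step.

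\medskip\noindent
\textbf{Scaling of the pivot bound.} Take $N=1$, $\lambda_k=0$, $0<a<1$, and
\[
	\mA_k=\sqrt\kappa\begin{bmatrix}a\\0\end{bmatrix},\qquad
	\mB_k=\sqrt\kappa\begin{bmatrix}0\\ \sqrt{1-a^2}\end{bmatrix},\qquad
	\vy_k=\sqrt\kappa\begin{bmatrix}1\\0\end{bmatrix}.
\]
Here $\delta=\theta=\epsilon=0$, $\mQ_k'=\kappa a^2$, and $M_y=\sqrt2$, while $\est_{k|k}=1/a$ and $\est_k^*=a$. Any valid constant is therefore at least $(1/a-a)/\sqrt2$. Choosing $a=1/\kappa$ with $\kappa$ large gives $\|(\mQ_k')^{-1}\|=\kappa$, so under the hypothesis as printed in \cite{romberg22} the constant cannot be independent of $\kappa$. Choosing $\lambda=a^2$ shows that the constant in Theorem~\ref{thm:convergence} must grow as $\lambda\to0$ even when $\theta=0$. For this reason we do not reproduce the explicit constant at the end of the proof in \cite{romberg22}, which equals $1$ in this example.

\medskip\noindent
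\textbf{Temporary regularization.} A remark in \cite{romberg22} proposes a modified estimator in which the newest packet carries a penalty that is removed when the next batch arrives. Suppose that this estimator satisfies the hypotheses of Theorem~\ref{thm:convergence}, with the extra penalty included in $\mD_K'$ only. The $\mQ_k$ are positive definite by the second comment above, so \eqref{eq:coercive} and \eqref{eq:window} still hold for $k=K$. The boundedness step therefore applies if the largest block is the last one. Otherwise, row $k$ of \eqref{eq:rows} gives $(1-\delta-2\theta)X\leq W$. When $\theta<(1-\delta)/2$ the estimates are thus uniformly bounded and $\rho<1$, so the last step of the proof gives both convergence and \eqref{eq:main}, with a different constant.

For this modified estimator, the strict inequality cannot be dropped. Take $N=1$, $\mA_k=1$, $\mB_k=-1$, and a unit penalty on the newest packet only. Then $\kappa=2$, $\delta=0$, $\theta=1/2$, and $\mQ_k'\geq1$. Minimizing over the increments $z_j-z_{j-1}$ gives
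\[
	\hat\alpha_{0|K}=y_0-\frac{1}{K+2}\sum_{j=0}^K y_j,
\]
which has no limit if $\{y_j\}$ is a bounded sequence whose averages oscillate. The boundary case of Theorem~\ref{thm:convergence} thus relies on the fact that each batch only adds terms to \eqref{eq:energy}, which is what gives \eqref{eq:coercive} for every $k$.

\end{document}
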